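# The Hidden Layer Width Needed to Classify a Typical Sample

Claude

*Autonomous unpublished manuscript*

*Keywords:* Feed Forward Neural Network, Sigmoid Networks, VC Dimension, Storage Capacity, Network Width

## ABSTRACT

Pinto and Gopalan used VC Dimension to bound the width of a sigmoid network with one hidden layer that must identify every binary labelling of $r$ points in $\mathbb R^n$. For continuous inputs and unrestricted weights, known estimates place this width between the orders $r^{1/4}n^{-1/2}$ and $r/n$, even for a Gaussian sample. This paper improves both estimates until they meet. For a Gaussian sample with $Cn\le r\le 2^n$, the least width that identifies every labelling to arbitrary accuracy is, with high probability, of order $r/(n\log(r/n))$. The lower bound holds for Lebesgue almost every sample. If only the signs of the outputs must be correct, the order is the same for $r\le n^2\log n$, and beyond that range a width of order $\sqrt{r/\log r}$ is still necessary. No bound on the weights or the margin is assumed.

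## 1. INTRODUCTION

A shallow sigmoid network can fit any binary labelling of a finite sample once its hidden layer is wide enough. Pinto and Gopalan [1] asked how wide, in terms of the sample size $r$ and the attribute size $n$. Their Theorems 3.3 and 3.4 give a range $l_m<m<L_m$, in which $l_m$ has order at most $r^{1/4}n^{-1/2}$ and

$$L_m=\min\Big\{\frac{16r}{n(n-8)},\ 2^{n/2-2}\Big\}-1 .$$

The range comes from estimates of the VC Dimension. These concern the most favourable sample of a given size, and they are far apart. This paper replaces the range, for typical samples, by one whose ends differ by a constant factor.

### 1.1 Literature Review

In 1997 Karpinski and Macintyre [2] proved that the VC Dimension of these networks is $O(n^2m^4)$. To my knowledge this is still the best bound for real inputs. It forces no growth of the width while $r\le n^2$. Better bounds have needed restrictions. Bartlett and Williamson in 1996 [3] treated bounded integer inputs, and Li, Reichman, Williams and Wu in 2026 [4] treated Boolean inputs. Montanari and Zhong [5] treated random inputs with bounded weights and a positive margin. Sontag in 1997 [6] showed that shattering *all* samples in general position needs width of order $r/n$, but this gives no bound for a typical sample.

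In the other direction, Baum in 1988 [7] showed that width $O(r/n)$ suffices in general position. Bubeck, Eldan, Lee and Mikulincer [8] and Madden and Thrampoulidis [9] extended this to real targets, for which it is optimal. An extra factor $\log m$ in capacity was obtained on specially constructed samples by Sakurai in 1993 [10] and by Csikós, Kupavskii and Mustafa in 2019 [11]. For threshold units, counting shows that no larger factor is possible [12]. Here the factor is attained on random samples, and the counting bound is extended to sigmoid units on typical samples.

### 1.2 Overview of the paper

Section 2.1 gives the definitions and the published results that are used. Section 2.2 proves a covering estimate for sigmoid networks. Section 2.3 derives the lower bounds (Theorems 2.5 and 2.6), the upper bound (Theorem 2.8) and the resulting range (Result 2.9). Section 3 compares the bounds, Section 4 discusses them, and Section 5 states the limitations.

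## 2. METHOD

### 2.1 Background

Throughout, $C$ and $c$ are positive absolute constants whose values may change. Let $\sigma(u)=1/(1+e^{-u})$, and let $\mathcal F_{n,m}$ consist of the functions

$$f(x)=c_0+\sum_{j=1}^m c_j\sigma(u_j(x)),\qquad u_j(x)=w_j\cdot x+b_j,\quad x\in\mathbb R^n .$$

Write $[f]$ for the indicator of $\{f>0\}$. The *numerator* $f\prod_j(1+e^{u_j})$ is a linear combination of at most $2^m$ exponentials.

As in [1], a *state* of a sample $E=(x_1,\dots,x_r)$ is a vector $y\in\{0,1\}^r$. For $0<\varepsilon\le1/2$ it is *$\varepsilon$-identifiable* if some $f$ has $f(x_i)\in(1-\varepsilon,1]$ when $y_i=1$ and $f(x_i)\in[0,\varepsilon)$ when $y_i=0$. It is *fully identifiable* if this holds for every $\varepsilon$, or equivalently if $y$ is a limit of output vectors. This is the least $\varepsilon$-identifiability of [1] with no floor on $\varepsilon$. It is *separable* if $y_i=[f](x_i)$ for some $f$ and all $i$. The least widths at which all states are separable, $\varepsilon$-identifiable and fully identifiable satisfy

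$$m_{\rm sep}(E)\le m_\varepsilon(E)\le m_0(E).$$

For $\kappa\ge2$, a sample is *$\kappa$-smoothed* if $x_i=a_i+g_i$, where the $g_i$ are independent standard Gaussian vectors and the fixed centres satisfy $\sum_i(a_i\cdot v)^2\le\kappa^2r|v|^2$ for all $v$. Up to scaling, this is an arbitrary data set with noise of relative size $1/\kappa$. A *Gaussian sample* has $a_i=0$ and $\kappa=2$.

The following facts are used.

**(F1)** (Descartes) A nonzero function $\sum_k p_k(s)e^{\lambda_ks}$, with real polynomials $p_k$ and real $\lambda_k$, has fewer real zeros than its *order* $\sum_k(1+\deg p_k)$.

**(F2)** (Turán [13]) If $g(s)=\sum_{k=1}^Ma_ke^{\lambda_ks}$ with all $\lambda_k\ge0$, and $0<a<b$, then $|g(0)|\le(2eb/(b-a))^M\max_{[a,b]}|g|$.

**(F3)** (Warren, Pollack and Roy; see [14]) $N$ polynomials of degree at most $\Delta\ge1$ in $p$ variables take at most $(C\Delta(1+N/p))^p$ sign vectors.

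**(F4)** ([14, Chapter 13]) If also $\Delta\ge2$ and the coefficients are integers of at most $\beta$ bits, each sign vector that occurs does so at a point $z$ with $\log|z|\le(\beta+\log N)\Delta^{Cp}$.

**(F5)** (Khovanskii [15]) The common zero set of finitely many polynomials of degree at most $\Delta$ in $z_1,\dots,z_p,e^{z_1},\dots,e^{z_p}$ has at most $(2^p\Delta)^{Cp}$ connected components.

**(F6)** ([16]) If $r\ge n$, then with probability at least $1-e^{-r/2}$, every $v$ satisfies $\sum_i(g_i\cdot v)^2\le9r|v|^2$.

### 2.2 Covering Number based Approach

By (F1), a network has fewer than $2^m$ zeros on a line unless it vanishes there. The main point of this section is that, off a small set, exponentially many sign changes require many nearly parallel neurons, and so can occur in only a few directions.

In the first two lemmas $d\le m$, $L\ge2m$ is an integer, and $\partial_v$ is the derivative along $v$. The first lemma uses the exponential substitution of [3] together with (F4), as [4] does for Boolean inputs. It also uses a logarithmic derivative estimate of the kind found in [17].

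**Lemma 2.1**

*For each $F_0\in\mathcal F_{d,m}$ there are $F\in\mathcal F_{d,m}$, a compact set $\Omega\subset[-2L,2L]^d$ and $1\le\Lambda\le\exp(L^C)$ as follows. Within the cube, the set $\{[F]\ne[F_0]\}$ and the complement of $\Omega$ each have volume at most $L^{-2}$. For all $k\ge1$ and unit vectors $v_1,\dots,v_k$,*

$$|\partial_{v_1}\cdots\partial_{v_k}F|\le2(k\Lambda)^k|F|\quad\text{on }\Omega. \tag{1}$$

**Proof:**

Put $K=(8L)^{m+2}$. At each point of $K^{-1}\mathbb Z^d$ in the cube, the numerator is an integer polynomial of degree at most $\exp(L^C)$ in the $O(m^2)$ quantities $c_j$, $e^{b_j}$, $e^{\pm w_{ji}/K}$. Treat these as variables, with the evident positivity and reciprocity conditions. By (F4), some $F$ with all $|w_j|\le\exp(L^C)$ has the same signs as $F_0$ on this grid.

By (F1), the set $\{[F]\ne[F_0]\}$ meets each line in at most $2^{m+2}$ intervals, and it contains no grid point of the cube. Replace integration by a Riemann sum one coordinate at a time. This bounds its volume in the cube by $d\,2^{m+2}(4L)^{d-1}/K\le L^{-2}$.

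Let $G$ be the numerator of $F$, let $M=2^m$, and let $1\le T\le\exp(L^C)$ bound the norms of its frequencies. Take $\lambda\ge2MT$. Let $g\not\equiv0$ be the restriction of a derivative of $G$ to a line. The zeros of $g$ and $g'\pm\lambda g$ cut the line into at most $3M$ intervals. Suppose $|g'|>\lambda|g|$ on one of them, and that it contains $[0,\ell]$, oriented so that $|g|$ decreases. Applying (F2) to $e^{Ts}g(s)$ on $[\ell/2,\ell]$ gives $1\le(4e)^Me^{-(\lambda-T)\ell/2}$. Hence $\{|g'|>\lambda|g|\}$ has length at most $CM^2/\lambda$.

Let $\Omega$ be the part of the cube where $|\partial_i\partial^\alpha G|\le\lambda|\partial^\alpha G|$ for all $i$ and all $\alpha\in\{0,\dots,M-1\}^d$. The omitted volume is at most $CdM^{d+2}(4L)^{d-1}/\lambda$. This is at most $L^{-2}$ for a suitable $\lambda=\exp(L^C)$.

For each $i$, the function $G$ is annihilated by a monic polynomial of degree $M$ in $\partial_i$, whose coefficient of $\partial_i^{M-k}$ has size at most $(MT)^k$. Induction therefore gives $|\partial^\alpha G|\le\lambda^{|\alpha|}|G|$ on $\Omega$ for every $\alpha$. Thus $|G(z+h)|\le e^{\lambda\|h\|_1}|G(z)|$ for $z\in\Omega$ and complex $h$. Also $|1+e^{u+\omega}|\ge(1+e^u)(1-|e^\omega-1|)$ for real $u$. With $\Lambda=Cm\lambda$ it follows that $|F(z+h)|\le2|F(z)|$ for complex $|h|\le1/\Lambda$. Cauchy's estimate gives (1). ∎

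The next lemma isolates groups of neurons by directional derivatives, a classical device for ridge functions [18].

**Lemma 2.2**

*For $F$ and $\Omega$ as above, there are an orthonormal basis $e_1,\dots,e_d$ and integers $m_i\ge0$ with $\sum m_i\le m$ such that the following holds. Every chord of the ball $|z|\le2L$ parallel to $e_i$ can be cut into at most $L^{C(1+m_i)}$ intervals, on each of which $[F]$ is constant at the points of $\Omega$.*

**Proof:**

*Clusters.* Absorb neurons with $w_j=0$ into $c_0$. Put $\tau=(C_0mL\Lambda)^{-2}$ with $C_0$ large. Join two neurons when the lines spanned by their weights make an angle at most $\tau$. Let $J_1,J_2,\dots$ be the connected components, of sizes $m_1\ge m_2\ge\cdots$, and put $m_i=0$ after the last one. Choose a unit vector $v_t$ along a weight in $J_t$, and choose the basis so that $e_i\perp v_t$ for $t<i$. Write $F_J=\sum_{j\in J}c_j\sigma(u_j)$.

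*Isolating a cluster.* Fix $J=J_t$, $v=v_t$ and $e=e_i$, and number the members of $J$ from $1$. The numbers $\alpha_j=(w_j\cdot e)/(w_j\cdot v)$, $j\in J$, satisfy $|\alpha_j|\le\beta$. Here $\beta=2$ in general, and $\beta=2m\tau$ if $t<i$.

For $j\in J$ and $l\notin J$, choose a linear form $\phi_{jl}$ of norm at most $2/\tau$ with $\phi_{jl}(w_l)=0$ and $\phi_{jl}(w_j)=w_j\cdot v$. Let $a$ be the number of neurons outside $J$, let $k_0=a|J|\le m^2$, and put

$$R(\xi)=(\xi\cdot v)^{k_0}-\prod_{j\in J}\Big((\xi\cdot v)^a-\prod_{l\notin J}\phi_{jl}(\xi)\Big).$$

Then $R(w_j)=(w_j\cdot v)^{k_0}$ for $j\in J$, and $R$ vanishes at the other weights. It is a signed sum of fewer than $2^m$ products of $k_0$ linear forms of norm at most $2/\tau$. For $k\ge4m^2$ put

$$P(\xi)=R(\xi)\sum_{l=0}^{|J|-1}\gamma_l\,(\xi\cdot v)^{k-l-k_0}\prod_{j=1}^l\xi\cdot(e-\alpha_jv),$$

where $\gamma_l$ is the divided difference of $s^k$ at $\alpha_1,\dots,\alpha_{l+1}$. Thus $|\gamma_l|\le\binom kl\beta^{k-l}$.

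By Newton interpolation, $P(w_j)=(w_j\cdot e)^k$ for $j\in J$, and $P$ vanishes at the other weights. Since $P$ is homogeneous of degree $k$, we have $P(\partial)\sigma(u_j)=P(w_j)\sigma^{(k)}(u_j)$. Hence $\partial_e^kF_J=P(\partial)F$. On $\Omega$, (1) now gives

$$|\partial_e^kF_J|\le k!\,(C\Lambda)^k\tau^{-m^2}|F|, \tag{2}$$

and, when $t<i$,

$$|\partial_e^kF_J|\le k!\,(Cm\Lambda)^k\tau^{k-2m^2}|F|\le k!\,(16L)^{-k}|F|. \tag{3}$$

Fix a chord $I$ parallel to $e_i$ that meets $\Omega$, and set $k=4m^2$. We approximate each $F_{J_t}$ to within $|F|/(4m)$ on $I\cap\Omega$.

*Clusters with $t<i$.* Expand $F_J$ along $I$ at a point $z_0$ that minimises $|F|$ on $I\cap\Omega$. The chord has length at most $4L$. By (3), applied in all orders from $k$ on, and by analyticity, the series represents $F_J$ on $I$. Its tail from degree $k$ is at most $\sum_{l\ge k}4^{-l}|F(z_0)|$, so the Taylor polynomial suffices.

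*Clusters with $t\ge i$.* Here $|J|\le m_i$. Put $g=\partial_e^kF_J$. By (F1), we can cut $I$ into at most $L^{Cm_i}$ pieces on which $|g|$ is monotone and no $u_j$, $j\in J$, changes sign. On a piece let $y_j=e^{-|u_j|}$. Then $g=\sum_jp_j(y_j)/(1+y_j)^{k+1}$ with $\deg p_j\le k$. For a positive integer $K$ put

$$\tilde g=g\prod_{j\in J}\Big(1-\big((1-y_j)/2\big)^K\Big)^{k+1}.$$

This is a polynomial of degree at most $K(k+1)$ in each $y_j$, and $|g-\tilde g|\le m(k+1)2^{-K}|g|$.

Integrate $\tilde g$ $k$ times from the end of the piece where $|g|$ is least, with the initial values of $F_J$. By monotonicity, the result differs from $F_J$ by at most $(4L)^km(k+1)2^{-K}|g|$ at each point. By (2), a choice $K\le L^C$ gives the required accuracy. The approximant has order at most $L^{Cm_i}$ in the sense of (F1).

Adding $c_0$ and all the approximants gives $\tilde F$ with $|F-\tilde F|\le|F|/4$ on $I\cap\Omega$. Its number of pieces and its order on each piece are at most $L^{C(1+m_i)}$. Apply (F1). ∎

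For a $\kappa$-smoothed sample let $\mu_i$ be the law of $x_i$, and put

$$\mu=\frac1r\sum_i\mu_i,\qquad d_\mu(f,f')=\mu\{[f]\ne[f']\},\qquad W=m(n+m).$$

**Lemma 2.3**

*For $0<\delta<1$, the class $\mathcal F_{n,m}$ has a $\delta$-net for $d_\mu$ with at most $(m\kappa/\delta)^{CW}$ members.*

**Proof:**

Write $f(x)=F_0(Qx)$, where $Q$ has $d=\min(m,n)$ orthonormal rows. Apply Lemmas 2.1 and 2.2 with $L=\lceil Cm\kappa/\delta\rceil$. Choose integers $2\le s_i\le C(1+m_i)$ such that the number of intervals in direction $e_i$ is at most $L^{s_i-2}$.

For $x\sim\mu$, the law of $z=Qx$ is a mixture of translates of the standard Gaussian. Its density and its conditional densities along lines are at most $1$, and $\Pr(|z|>L)\le2m\kappa^2/L^2$.

Round $z$ down to a uniformly shifted grid with step $L^{-s_i}$ in direction $e_i$. The displacement is independent of $z$. Make it one coordinate at a time. For $|z|\le L$, a step changes $[F]$ only if an endpoint misses $\Omega$ or the step meets a cut point of its chord. This has probability at most $C/L^2$. So for some shift, $[f]$ agrees off a set of $\mu$-measure $\delta/4$ with a *rounded network*

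$$x\mapsto[H](\pi_1(x),\dots,\pi_d(x)).$$

Here $H\in\mathcal F_{d,m}$, and $\pi_i$ is the integer part of an affine function, clipped to $\{0,\dots,L^{s_i+3}-1\}$.

Count the patterns of rounded networks on $N=sW$ points, where $s$ is a positive integer. There are at most $2^{Cm}$ choices of $(s_i)$. By (F3), $\pi_i$ has at most $(C(1+N/n)L^{s_i+3})^{n+1}$ restrictions to the points.

Fix these restrictions and write their values in base $L$. At each point, the numerator of $H$ is then a polynomial of degree at most $Cm^2L$ in the quantities $c_j$, $e^{b_j}$ and $\exp(L^aw_{ji})$, $0\le a<s_i+3$, formed from the parameters of $H$. There are at most $Cm^2$ of these, because $\sum s_i\le Cm$. By (F3) they give at most $(Cm^2L(1+N/m^2))^{Cm^2}$ patterns. Since $m^2\log(1+n/m)\le mn$, the total is at most $(sL)^{CW}$.

We finish with Dudley's argument [19]. If $P\ge2$ networks are pairwise $\delta$-separated, their rounded networks are $\delta/2$-separated. With $s=\lceil4\log P/(\delta W)\rceil$, a set of $sW$ random points distinguishes all of them with positive probability. Hence $P\le(sL)^{CW}$, which implies $P\le L^{CW}$. ∎

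A net does not control sample points that lie extremely near a decision boundary. The next lemma handles them by the cube counting method of Vitushkin and Yomdin [20]. Tube estimates for a single sigmoid network appear in [21].

**Lemma 2.4**

*Let $r\ge Cnm$ and $\rho=\kappa^{-Cm^6}$. With probability at least $1-2e^{-r/2}$, a $\kappa$-smoothed sample satisfies the inequality in (F6), and no nonzero $f\in\mathcal F_{n,m}$ has more than $r/100$ sample points within distance $\rho$ of its zero set.*

**Proof:**

Let $d=\min(m,n)$, let $p=m(d+2)+1$ be the number of parameters of $\mathcal F_{d,m}$, and let $t=2p$. Let $A\subset\mathbb R^{dt}$ be the set of $t$-tuples of zeros of a single nonzero $F\in\mathcal F_{d,m}$.

The set $A$ is the projection of a real analytic set of dimension at most $p+t(d-1)=dt-p$. So a generically shifted cubical grid of mesh $\rho$ has no flat of codimension greater than $dt-p$ that meets $A$. The intersection of $A$ with any flat has at most $e^{Cm^6}$ components. This follows from (F5) in $O(m^3)$ variables: the parameters, the tuple, one further point, the values of the $u_j$ at all these points, and the reciprocal of the numerator at the further point.

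For a closed grid cube meeting $A$, take a face of least dimension that meets $A$. Its relative interior contains a whole component of the intersection of $A$ with its flat. Each face belongs to at most $2^{dt}$ cubes. So within distance $C\kappa m$ of the origin in each coordinate, at most $e^{Cm^6}(C\kappa m/\rho)^{dt-p}$ cubes meet $A$. Let $A'$ be the set of tuples in this region within sup-distance $C\rho$ of $A$. Then

$$\operatorname{vol}A'\le e^{Cm^6}(C\kappa m)^{dt}\rho^p\le\rho^{t/4}.$$

Take a $(\rho/\kappa)$-net, in Frobenius norm, of the $d\times n$ matrices with orthonormal rows, of size at most $\rho^{-2nm}$. Suppose that the inequality in (F6) holds and that $f(x)=F(Qx)$ violates the claim. Let $Q_0$ be a net point next to $Q$. By Markov's inequality, all but $r/200$ indices satisfy $|(Q-Q_0)x_i|\le C\rho$ and $|Q_0x_i|\le C\kappa m$. So there are at least $r/200$ indices, any $t$ of which give a tuple $(Q_0x_i)$ in $A'$.

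For fixed $Q_0$, the vectors $Q_0x_i$ are independent with densities at most $1$. Splitting the indices into disjoint tuples bounds the probability of this event by $\rho^{-2nm}\,2^r\rho^{r/1600}\le e^{-r}$. ∎

### 2.3 Bounding the Width of the Hidden Layer

**Theorem 2.5**

*If $r\ge Cm(n+m)\log(m\kappa)$, then with probability at least $1-3e^{-r/2}$ at most $2^{r/2}$ states of a $\kappa$-smoothed sample are separable by $\mathcal F_{n,m}$.*

**Proof:**

Put $\delta_j=(m\kappa)^{-C_02^j}$ with $C_0$ large, and take $\delta_j$-nets $\mathcal N_j$ from Lemma 2.3. Let $J\ge1$ be least with $100\delta_J<\rho^{3m}$. Then $J\le C\log(2m)$. Put $k=\lceil r/(100J)\rceil$.

A fixed pair at distance at most $2\delta_j$ disagrees at $k$ or more sample points with probability at most $(2e\delta_jr/k)^k\le\delta_j^{k/2}$. There are at most $\delta_j^{-CW}\le\delta_j^{-k/4}$ pairs in $\mathcal N_j\times\mathcal N_{j+1}$. So, except with probability $\sum_j\delta_j^{k/4}\le e^{-r}$, all such close pairs disagree at fewer than $k$ points. Assume this and the conclusion of Lemma 2.4.

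Given $f$, choose $f_j\in\mathcal N_j$ within $\delta_j$ of $f$. Then $[f_0]$ and $[f_J]$ disagree at no more than $r/100$ sample points. Let $P$ be the orthogonal projection onto the span of the hidden weights of $f$ and $f_J$. Its rank is at most $2m$. Discard the indices for which one of the following holds:

- $\mu_i\{[f]\ne[f_J]\}>100\delta_J$;
- $|Pg_i|^2>1800m$;
- $x_i$ is within $\rho$ of the zero set of $f$ or of $f_J$, ignoring a function that vanishes identically.

By Markov's inequality, (F6) and Lemma 2.4, at most $4r/100$ indices are discarded.

For any other $i$, both $[f]$ and $[f_J]$ are constant on the cylinder $\{|P(x-x_i)|<\rho\}$. Its $\mu_i$-measure is at least $(Cm)^{-Cm}\rho^{2m}\ge\rho^{3m}>100\delta_J$, so the two constants agree.

Every separable state is therefore within Hamming distance $r/20$ of a state given by $\mathcal N_0$. There are at most $|\mathcal N_0|\,2^{0.3r}\le2^{r/2}$ such states. ∎

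For full identification, the term $m^2$ and the dependence on $\kappa$ disappear.

**Theorem 2.6**

*If $r\ge Cnm\log(2m)$, then Lebesgue almost every sample has at most $2^{r/2}$ states that are fully identifiable by $\mathcal F_{n,m}$.*

**Proof:**

First take a sample in general position that satisfies the conclusion of Lemma 2.4. Suppose $|f_k(x_i)-y_i|<\varepsilon_k\to0$ for all $i$. Apply the lemma to $f_k\pm\varepsilon_k$ and $f_k-1\pm\varepsilon_k$. Along a subsequence there is a fixed set $I$ of at least $0.96r$ indices such that $|f_k-y_i|<\varepsilon_k$ on the ball of radius $\rho$ about $x_i$, for $i\in I$.

Pass to a further subsequence, and suppress $k$. Each neuron may be assumed *slow*, with $w_j$ bounded, or *fast*, with $|w_j|\to\infty$. For fast neurons assume that $w_j/|w_j|\to\bar w_j$, and that $u_j/|(w_j,b_j)|$ tends to an affine function $\bar u_j\not\equiv0$. Remove from $I$ the at most $nm\le r/100$ indices at which some $\bar u_j$ vanishes. Choose $z^*$ outside the sample with $\bar w_j\cdot(z^*-x_i)\ne0$ for all $i$ and all fast $j$.

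Fix $i\in I$. Parametrise the line through $x_i$ and $z^*$ by arc length $s$, with $x_i$ at $0$. On a short fixed interval $[-\ell,\ell]$, for large $k$,

$$f_k-y_i=g+h_++h_-,\qquad g=c_0+\sum_{\rm slow}c_j\sigma(u_j)+\sum_{\rm fast}c_j[\bar u_j](x_i)-y_i .$$

Here $h_+$ and $h_-$ collect the fast terms $\pm c_j\sigma(-|u_j|)$ for which $e^{-|u_j|}$ is increasing and decreasing respectively. Let $\|\cdot\|$ be the maximum norm on $[-\ell,\ell]$, and let $H=\|h_+\|+\|h_-\|$.

The function $h_+$ is a sum of at most $2^m$ exponentials, with least frequency $\lambda\to+\infty$, divided by a function with values in $[1,2^m]$. Multiply the sum by $e^{-\lambda s}$ and apply (F2) with the interval $[3\ell/4,\ell]$. This gives $h_+=o(\|h_+\|)$ uniformly on $[-\ell,\ell/2]$. Likewise $h_-=o(\|h_-\|)$ on $[-\ell/2,\ell]$.

The numerator of $g$ has bounded frequencies, and its denominator has bounded logarithmic derivative. By (F2), on every fixed bounded interval,

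$$|g|=O\Big(\max_{|s|\le\ell/2}|g|\Big)\le O(\varepsilon_k)+o(H).$$

For large $k$, $h_+$ attains its norm in $[\ell/2,\ell]$, where $|h_+|\le\varepsilon_k+\|g\|+o(H)$. The same holds for $h_-$ at the other end. Hence $H\le O(\varepsilon_k)+o(H)$. So $H\to0$, and $g(z^*)\to0$. That is,

$$y_i=\lim_k\Big(c_0'+\sum_{\rm fast}c_j[\bar u_j](x_i)\Big),\qquad c_0'=c_0+\sum_{\rm slow}c_j\sigma(u_j(z^*)).$$

Since $c_0'$ does not depend on $i$, the state $y$ agrees on $I$ with a state separated by a network of $m$ threshold units. By (F3), there are at most $(Cr/n)^{(n+1)m}(Cr/m)^{m+1}\le2^{r/10}$ such states. As $|I|\ge0.95r$, there are at most $2^{r/2}$ choices of $y$.

Finally, the samples that violate the theorem form a Borel set invariant under scaling. If it had positive measure, it would have a density point $(a_i)$. The sample $(a_i/\eta+g_i)$ would then lie in it with probability tending to $1$ as $\eta\to0$. But this sample is $\kappa$-smoothed for some $\kappa$, so the probability is at most $2e^{-r/2}$. ∎

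The upper bound uses slabs $\{|w\cdot x|\le h\}$. A slab in Baum's construction [7] handles $n$ points, whereas the slabs below handle about $n\log(r/n)$. They are found by the planting argument that Mossel, Niles-Weed, Sun and Zadik [22] gave for the spread lemma of Alweiss, Lovett, Wu and Zhang [23]. Put $\alpha=r/n$. For a region $S$, let $|S|$ be the number of sample points in it.

**Lemma 2.7**

*Let $Cn\le r\le2^n$. With probability at least $1-e^{-n}$, a Gaussian sample has the following property. For every power of two $p\in[(\log\alpha)^{-4},1/8]$ and every set $R$ of at least $2pr$ sample points, there are $M\le Cp\log^2(1/p)\,\alpha/\log\alpha$ slabs $S_j$, with union $U$, such that*

$$2|U\cap R|-\sum_j|S_j|\ge cpr. \tag{4}$$

**Proof:**

Fix $p$ and write $\ell=\log(1/p)\le4\log\log\alpha\le4\log n$. Choose a small $c_0$, then a large $C_1$, then a large $C_2$, and finally take $\alpha$ large. Put

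$$u=c_0pr,\qquad B=\lceil C_1\ell\rceil,\qquad M=\lceil C_2p\ell^2\alpha/\log\alpha\rceil,\qquad t=u/M .$$

Then $\sqrt\alpha\le M\le\alpha$, and $t/n$ is as large as desired. Take $B$ disjoint blocks of $n'=\lfloor n/B\rfloor\ge3$ coordinates. We first work in one block.

*Candidate slabs.* For $\xi\in\mathbb R^{n'-1}$ with $|\xi|\le2$, let $S_\xi$ be the central slab with normal $(1,\xi)$ and Gaussian measure $\gamma(S_\xi)=t/r$. Projection to a plane gives $\gamma(S_\xi\cap S_{\xi'})\le C(t/r)^2/|\xi-\xi'|$.

Choose $M$ centres from $M^{-1/2}\mathbb Z^2\cap[0,1]^2$ in a coordinate plane. In the ball of radius $M^{-1/2}/4$ about each centre, choose a maximal $1/M$-separated set, called a pool. By the choice of $C_2$, each pool has size at least

$$(\sqrt M/4)^{n'-1}\ge(e/p)^{1.1t}. \tag{5}$$

A *family* consists of one $\xi_j$ from each pool. The reciprocal distances from one centre to the others sum to at most $CM$. So any two families satisfy

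$$\sum_{j,k:\ \xi_j\ne\xi_k'}\gamma(S_{\xi_j}\cap S_{\xi_k'})\le C_3(u/r)^2, \tag{6}$$

where $C_3$ does not depend on the chosen constants.

Call a family *regular* if all $|S_{\xi_j}|\le1.1t$ and its union has $|U|\ge0.9u$. By (6), $\gamma(U)\ge0.95u/r$. Chernoff's bound shows that a fixed family is irregular with probability at most $(M+1)e^{-ct}$. Call the block *good* if at least half of the families are regular. By Markov's inequality, this fails with probability at most $e^{-3n}$.

Say that a set $R$ *fails* if every regular family has $|U\setminus R|\ge u/10$. If $R$ does not fail, some family makes the left side of (4) at least $1.6u-1.1u=u/2$.

*Planting.* Fix a sample for which the block is good. Let $U,U'$ be the sets of sample points covered by two independent uniform regular families. Let $V$ contain each sample point independently with probability $p$. Put

$$Z(R)=\mathbb E_{U'}\big[p^{-|U'|}\mathbf 1_{U'\subset R}\big],\qquad\Delta=\mathbb E\big[p^{-|U\cap U'|}\mathbf 1_{|U\cap U'|\ge u/10}\big].$$

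Since $\Pr(V\cup U=R)=Z(R)\Pr(V=R)$, we have $\Pr(Z(V\cup U)\le s)\le s$. If $V$ fails, every $U'\subset V\cup U$ has $|U\cap U'|\ge u/10$. Therefore $\mathbb E[Z(V\cup U)\mathbf 1_{V\text{ fails}}]\le\Delta$. Taking $s=\sqrt\Delta$ gives $\Pr(V\text{ fails})\le2\sqrt\Delta$.

Now average over the sample. For two independent uniform families, let $A$ count the $j$ with $\xi_j=\xi_j'$. Let $Y$ count the sample points in the union of the intersections in (6). If both families are regular, then $|U\cap U'|\le1.1tA+Y$. For fixed families, (6) gives $\mathbb E(e/p)^Y\le\exp(eC_3c_0u)\le e^{u/40}$. By (5), $\mathbb E(e/p)^{1.1tA}\le2^M\le e^{u/40}$. Hence

$$\mathbb E[\Delta\mathbf 1_{\rm good}]\le4e^{-u/10}\,\mathbb E(e/p)^{1.1tA+Y}\le4e^{-u/20},$$

and $\Pr(\text{good},\ V\text{ fails})\le4e^{-u/40}$.

*All sets at once.* For a fixed index set $R$, the probability $\Pr(\text{good},\ R\text{ fails})$ depends only on $|R|$ and is nonincreasing in it. Since $\Pr(|V|\le2pr)\ge1/2$, it is at most $8e^{-u/40}\le e^{-u/50}$ when $|R|=\lceil2pr\rceil$.

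The blocks are independent, and there are at most $e^{Cpr\ell}$ sets of this size. So the probability that all blocks are good and some $R$ fails in all of them is at most $e^{Cpr\ell-Bu/50}\le e^{-3n}$. There are at most $n$ blocks and at most $n$ values of $p$. A union bound finishes the proof. ∎

**Theorem 2.8**

*If $Cn\le r\le2^n$, then with probability at least $1-e^{-n}$ every state of a Gaussian sample is fully identifiable with width $Cr/(n\log(r/n))$.*

**Proof:**

Assume general position and the conclusion of Lemma 2.7. On the sample, the indicator of a slab is a limit of differences of two sigmoids. Starting from the given state, we reduce an integer residual $y$ by subtracting multiples of slab indicators.

A coordinate is *frozen* permanently once $|y_i|\ge\log\alpha$. Let $qr$ be the sum of $|y_i|$ over the other coordinates. Initially $q\le1$.

Suppose $q\ge1/\log\alpha$. Since $\sum_{\lambda\ge1}2/(4\lambda^2)<1$, there are a sign and an integer $1\le\lambda<\log\alpha$ for which the set $R$ of unfrozen points with $\pm y_i\ge\lambda$ has size at least $qr/(4\lambda^2)$. Apply Lemma 2.7 with $q/(16\lambda^2)<p\le q/(8\lambda^2)$, and subtract $\pm\lambda\sum_j\mathbf 1_{S_j}$.

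At a point of $R$ lying in $k\ge1$ slabs, $|y_i|$ decreases by at least $\lambda(2-k)$. At any other point lying in $k$ slabs, it increases by at most $\lambda k$. So by (4), $q$ decreases by at least $c\lambda p$. The number of slabs used per unit decrease of $q$ is at most

$$\frac{C\log^2(1/p)}{\lambda}\cdot\frac{\alpha}{\log\alpha}\le C\log^2(2/q)\,\frac{\alpha}{\log\alpha}.$$

The function $\log^2(2/q)$ is decreasing and integrable on $(0,1]$. Hence $C\alpha/\log\alpha$ slabs bring $q$ below $1/\log\alpha$.

Each freezing lowers $qr$ by at least $\log\alpha$. So the final residual is nonzero at no more than $2r/\log\alpha$ points. Correct these $n$ at a time, as in [7], [8], padding the last group with points whose correction is zero. Let $\{\psi=0\}$ be the hyperplane through a group. It contains no other sample point. For an affine function $\chi$, as $T\to\infty$,

$$K\big(\sigma(T\psi+\chi)-\sigma(T\psi)\big)$$

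tends to $K(\sigma(\chi)-1/2)$ on the hyperplane and to $0$ off it. Suitable $K$ and $\chi$ give any prescribed values on the group. This uses another $C\alpha/\log\alpha$ neurons. ∎

Solving the hypotheses of Theorems 2.5 and 2.6 for $m$, and combining them with Theorem 2.8, gives the range of the width.

**Result 2.9**

*Let $Cn\le r\le2^n$ and $m^*=r/(n\log(r/n))$. With probability at least $1-2e^{-n}$, a Gaussian sample $E$ satisfies*

$$c\,m^*\le m_0(E)\le C\,m^*,$$

*and, for every $0<\varepsilon\le1/2$,*

$$c\min\Big\{m^*,\sqrt{r/\log r}\Big\}\le m_{\rm sep}(E)\le m_\varepsilon(E)\le C\,m^* .$$

*In particular, all three widths have order $m^*$ when $r\le n^2\log n$. The bound $m_0(E)\ge c\,m^*$ holds for almost every sample whenever $r\ge Cn$.*

## 3. RESULTS

Table 1 compares the bounds for a Gaussian sample with $Cn\le r\le2^n$, up to absolute constants.

**TABLE 1: ORDER OF THE HIDDEN LAYER WIDTH**

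| Requirement | Earlier lower bound [1], [2] | New lower bound | New upper bound | Earlier upper bound [7], [9] |
|---|---|---|---|---|
| Full identification | $r^{1/4}n^{-1/2}$ | $m^*$ | $m^*$ | $r/n$ |
| Signs or fixed $\varepsilon$, $r\le n^2\log n$ | $r^{1/4}n^{-1/2}$ | $m^*$ | $m^*$ | $r/n$ |
| Signs or fixed $\varepsilon$, larger $r$ | $r^{1/4}n^{-1/2}$ | $\sqrt{r/\log r}$ | $m^*$ | $r/n$ |

For example, when $r=n^2$ the earlier bounds allow any width between a constant and order $n$. The true order is $n/\log n$.

## 4. DISCUSSION

Stated as a capacity, Theorem 2.5 replaces the bound $O(n^2m^4)$ by $O(m(n+m)\log(m\kappa))$ for any data set with noise of relative size $1/\kappa$. Theorem 2.8 shows that the order $nm\log m$, known from the constructed samples of [10], [11], is reached by a Gaussian sample for all states at once.

The quantity $16r/(n(n-8))$ in [1] has the order of $m^*$ only when $\log(r/n)$ is proportional to $n$. When $r\ge Cn$ and $\log(r/n)\le cn$, Theorem 2.6 shows that a width below it is insufficient for full identification on almost every sample.

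## 5. CONCLUSION

The width needed to identify all states of a Gaussian sample to arbitrary accuracy has order $r/(n\log(r/n))$ throughout the range $Cn\le r\le2^n$.

Three limitations remain. The lower bounds concern almost every sample or smoothed samples, so the VC Dimension bound of [2], which also covers exceptional samples, is not improved. For signs or a fixed $\varepsilon$, a gap remains when $r$ is much larger than $n^2\log n$. The upper bound proves existence and gives no efficient training algorithm.
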